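# From Scalar to Kernel Probability Inequalities for Arbitrary Sampling Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The kernel embedding of a large dataset is often computed from a random subsample. Schneider (2016) bounded the resulting error for uniform sampling without replacement by reproving Serfling's inequality for vectors. We ask whether a scalar guarantee already implies a kernel guarantee, however the subsample is drawn. Suppose a design estimates the mean of every population in $[-1,1]$ within $\epsilon$, except with probability $\delta$. We prove that it estimates the embedding for every kernel bounded by one within $(1+\eta)\epsilon$, except with probability $C\delta\log(1/\eta)/\log\log(1/\eta)$. The constant $C$ is absolute, and no independence, moment or dimension assumption is made. The dependence on $\eta$ is optimal, already for a kernel of rank two and an unbiased design that draws half of the data without replacement. In particular, the statement fails for $\eta=0$.

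## 1 INTRODUCTION

A *kernel mean embedding* (Smola et al., 2007) summarizes a dataset by the average of its feature vectors in a Hilbert space. If only a subsample is averaged, one needs a probability inequality for the error. Such inequalities are usually found for real numbers first and extended to vectors later, one sampling scheme at a time.

For uniform sampling without replacement, the scalar inequality is due to Serfling (1974) and was refined by Bardenet and Maillard (2015). Schneider (2016) obtained a kernel version from the martingale inequality of Pinelis (1994). Shekhar and Ramdas (2026) tightened it in common parameter ranges by a coupling with Bernoulli sampling. For Markov chains, Kargin (2007) proved a vector inequality that depends on the dimension, and Naor et al. (2020) removed this dependence through a new scalar moment inequality.

Each of these arguments uses the structure of its scheme. We determine how much can be said from the scalar tail bound alone.

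### 1.1 The Kernel Embedding of a Subsample

Let $k$ be a kernel with reproducing kernel Hilbert space $\mathcal H$ and feature map $\phi$. Let $x_1,\dots,x_N$ be a dataset with $\|\phi(x_i)\|\le d$. For a set $S\subseteq\{1,\dots,N\}$ of size $n$, the full and the subsampled embeddings are

$$\mu[\mathbb P_N]=\frac1N\sum_{i=1}^N\phi(x_i),\qquad \mu[\mathbb P_n]=\frac1n\sum_{i\in S}\phi(x_i).$$

For $\xi\in\mathbb R^N$ and a family $z=(z_1,\dots,z_N)$ of numbers or vectors, write $\xi(z)=\sum_i\xi_iz_i$. Operations on families are performed entry by entry. Then

$$\mu[\mathbb P_n]-\mu[\mathbb P_N]=\xi(\phi(x)),\qquad \xi_i=\frac{\mathbf 1\{i\in S\}}n-\frac1N. \tag{1}$$

### 1.2 Sampling Designs and Scalar Guarantees

A *sampling design* is an arbitrary distribution of $S$. It makes $\xi$ in Eq. (1) random. We allow any random vector $\xi$, which also covers repeated points and weighted estimators.

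**Definition 1** (Scalar Failure Probability). *For a random vector $\xi\in\mathbb R^N$ and $\epsilon>0$, let*

$$p(\epsilon)=\sup_{y\in[-1,1]^N}\Pr\big(|\xi(y)|>\epsilon\big).$$

Serfling's inequality bounds $p$ for the uniform design. A bound on $p(\epsilon)$ at a single $\epsilon$ is, up to rescaling, the definition of an *averaging sampler* (Goldreich, 2011; Xun and Zuckerman, 2025).

We want to convert such a bound into one for $\|\xi(z)\|$ at nearly the same tolerance. The difficulty is that the direction of $\xi(z)$ depends on the sample. In dimension $D$, a union bound over directions reaches the tolerance $(1+\eta)\epsilon$ at the price of a factor $(C/\eta)^{D/2}$. This is of no use for most kernels.

### 1.3 Contributions and Outline

Throughout, $C$ denotes absolute constants whose value may change, and

$$L(\eta)=\frac{\log(1/\eta)}{\log\log(1/\eta)},\qquad 0<\eta\le\tfrac1{16}.$$

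Our first theorem transfers every scalar tail bound to Hilbert space.

**Theorem 1.** *Let $\xi\in\mathbb R^N$ be a random vector and let $z_1,\dots,z_N$ be elements of a Hilbert space with $\|z_i\|\le d$. For all $\epsilon>0$ and $0<\eta\le1/16$,*

$$\Pr\big(\|\xi(z)\|>(1+\eta)d\epsilon\big)\le C\,L(\eta)\,p(\epsilon).$$

*In particular, this bounds $\Pr(\|\mu[\mathbb P_n]-\mu[\mathbb P_N]\|>(1+\eta)d\epsilon)$ for every sampling design.*

The second theorem shows that $L(\eta)$ is the correct order.

**Theorem 2.** *Let $k(x,x')=\cos(x-x')$ on $\mathbb R$, so that $d=1$. For every sufficiently small $\eta>0$ there are a dataset, a tolerance $\epsilon>0$, and a design with $n=N/2$ and all inclusion probabilities equal to $1/2$, such that*

$$\Pr\big(\|\mu[\mathbb P_n]-\mu[\mathbb P_N]\|>(1+\eta)\epsilon\big)\ge\frac12\qquad\text{and}\qquad p(\epsilon)\le\frac{C}{L(\eta)}.$$

Thus passing from one dimension to two costs an unbounded factor as $\eta\to0$, while passing from two dimensions to infinitely many changes the optimal factor only by a constant.

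The closest earlier tools known to us come from Grothendieck's inequality. They enlarge the tolerance by a fixed factor, or require moment bounds, or lose a power of $1/\eta$. We know of no earlier lower bound.

- Section 2 reviews these tools.
- Section 3 proves a strengthened form of Theorem 1 in fixed dimension.
- Section 4 removes the dimension and proves Theorem 1.
- Section 5 constructs the design of Theorem 2.

## 2 GROTHENDIECK'S INEQUALITY

When bounding $\|\xi(z)\|$ for $\|z_i\|\le1$, we may assume that the $z_i$ are unit vectors in $\mathbb R^N$. Indeed, appending mutually orthogonal components to the $z_i$ can only increase $\|\xi(z)\|$.

Moment bounds transfer by the classical proof of the little Grothendieck inequality (Grothendieck, 1953; see Pisier, 2012). Fix $\xi$ and write $\xi(z)=Ru$ with $R\ge0$ and $\|u\|=1$. For a standard Gaussian vector $g$, the variable $F=\xi(\operatorname{sign}\langle g,z\rangle)$ satisfies $\mathbb E[\langle g,u\rangle F]=R\,\mathbb E|\langle g,u\rangle|$. Apply Jensen's inequality under the density proportional to $|\langle g,u\rangle|$, then the Cauchy–Schwarz inequality, and average over $\xi$. For convex nondecreasing $\psi\ge0$ this gives

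$$\mathbb E\,\psi(\|\xi(z)\|)^2\le\frac\pi2\sup_{y\in[-1,1]^N}\mathbb E\,\psi(|\xi(y)|)^2 .$$

This is effective when a scalar moment generating function is available. From $p(\epsilon)$ alone, the choice $\psi(t)=(t-\epsilon)_+$ and the bound $|\xi(y)|\le2$ for designs give the factor $2\pi/(\eta\epsilon)^2$ in place of $CL(\eta)$.

Tail bounds transfer directly if the tolerance may grow by a fixed factor. In qualitative form this belongs to the factorization theory of Maurey (1974). We include a proof of the version we need, in the spirit of Krivine's (1979) power series method.

**Lemma 1.** *Let $\Phi_1,\dots,\Phi_N$ lie in the unit ball of a Hilbert space. There is a symmetric random vector $Y\in[-1,1]^N$ such that*

$$\Pr\big(|\zeta(Y)|\ge\|\zeta(\Phi)\|/11\big)\ge\tfrac14\qquad\text{for every }\zeta\in\mathbb R^N.$$

*Consequently, $\Pr(\|\xi(\Phi)\|>11\epsilon)\le4p(\epsilon)$.*

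*Proof.* Assume the $\Phi_i$ are unit vectors with Gram matrix $K_0$. Powers and functions of matrices are taken entrywise. Put $K=\sum_{j\ge1}j^{-2}K_0^j$. Since $\sum_{0<i<j}i^{-2}(j-i)^{-2}\le7j^{-2}$, the Schur product theorem gives $K^m\preceq7^{m-1}K$.

Let $\Gamma$ be a centered Gaussian vector with covariance $\Sigma=K/28$. Its coordinates have variance $v=\pi^2/168$. Set $Y=\sin\Gamma$. Then $e^{v/2}Y-\Gamma$ has covariance

$$\sinh\Sigma-\Sigma\preceq\big(4\sinh\tfrac14-1\big)\Sigma\preceq\Sigma/90 .$$

Let $s^2=\zeta^\top\Sigma\zeta\ge\|\zeta(\Phi)\|^2/28$. We have $|\zeta(\Gamma)|\ge s$ with probability at least $0.31$, and $|\zeta(e^{v/2}Y-\Gamma)|>s/2$ with probability at most $4/90$. So with probability at least $1/4$,

$$|\zeta(Y)|\ge e^{-v/2}s/2\ge\|\zeta(\Phi)\|/11 .$$

For the last claim, take $Y$ independent of $\xi$ and use Fubini's theorem. □

## 3 A TRANSFER INEQUALITY IN FIXED DIMENSION

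In Sections 3 and 4 we rescale so that $\epsilon=d=1$, and write $p=p(1)$. Near its maximum, a linear function on a sphere is a sum of parabolas. We therefore first control a family of parabolas with unknown vertex, using the following result (Feige, 2006, Theorem 1).

**Theorem 3** (Feige). *Let $X$ be a finite sum of independent nonnegative random variables, each of mean at most one. For every $\delta>0$,*

$$\Pr(X<\mathbb EX+\delta)\ge\min\{\delta/(1+\delta),\,1/13\}.$$

### 3.1 A Random Test for Parabolas

Let $J$ be an integer exceeding a sufficiently large absolute constant, and put

$$q=\frac1{2000J},\qquad h=\Big\lfloor\frac{\log_2J}4\Big\rfloor .$$

For each level $0\le l\le J$, partition $[0,1]$ into dyadic intervals of length $2^{-l}$. Each interval $I$ carries three *pieces*: the Bernstein polynomials $(1-s)^2$, $2s(1-s)$ and $s^2$ in the relative position $s\in[0,1]$, extended by zero outside $I$. Denote the pieces by $B_\beta$ and their levels by $l(\beta)$. We use three elementary facts.

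1. The pieces of $I$ sum to $\mathbf 1_I$.
2. On an interval with endpoints $a,b$, the function $(x-t)^2$ has coefficients $(a-t)^2$, $(a-t)(b-t)$, $(b-t)^2$ in the pieces.
3. A piece of $I$ is a nonnegative combination of the pieces of the two halves of $I$. Integrating shows that the coefficients sum to $2$.

With independent Bernoulli$(q)$ variables $\omega_\beta$, define the random function

$$W=\frac34\sum_\beta4^{-l(\beta)}\omega_\beta B_\beta .$$

It takes values in $[0,1]$.

**Lemma 2.** *Let $\zeta$ be a finitely supported signed measure on $[0,1]$ with $|\zeta(B_\beta)|\le2^{J/2}$ for all $\beta$. Suppose that $\Delta=-\zeta((\cdot-t)^2)\ge2^{-J}$ for some $t\in[0,1]$. Then*

$$\Pr\big(\zeta(W)<-q\Delta\big)\ge hq/52 .$$

The factor $h$ arises because one negative piece forces $h$ further negative pieces below it. It is the source of the denominator of $L(\eta)$.

*Proof.* Put $a_\beta=4^{-l(\beta)}\zeta(B_\beta)$. Call $I$ and its pieces *near* if $\operatorname{dist}(t,I)<|I|$, and *far* otherwise. Each level has at most three near intervals, and the halves of a far interval are far.

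Let $\mathcal W$ be the set of pieces of maximal far intervals, so $|\mathcal W|\le18J$. Define

$$m_+=\sum_{\mathcal W}\max(a_\beta,0),\qquad m_-=\sum_{\mathcal W}\max(-a_\beta,0).$$

The maximal far intervals and the near intervals of level $J$ partition $[0,1]$. On a maximal far interval $I$, the coefficients of $(x-t)^2$ lie in $[|I|^2,16|I|^2]$. The near intervals of level $J$ contribute at most $36\cdot4^{-J}2^{J/2}\le\Delta/2$ in absolute value to $\zeta((\cdot-t)^2)$. Hence

$$m_++\Delta/2\le16\,m_- . \tag{2}$$

*Many pieces are negative.* Let $a^*$ be the maximum of $-a_\beta$ over far pieces. Eq. (2) gives $a^*\ge\Delta/(576J)$. At levels above $J-h$ we have $|a_\beta|\le4^{h-J}2^{J/2}<2^{-J}/(576J)$, so the maximum is attained at a level at most $J-h$.

By fact 3, a piece with $a_\beta<0$ and $l(\beta)<J$ has a piece $\beta'$ on one of its halves with $a_{\beta'}\le a_\beta/8$. So at least $h$ far pieces satisfy $a_\beta\le-8^{-h}a^*$.

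Let $U$ consist of the $h$ far pieces with the smallest values $a_\beta$, and let $-\tau$ be the largest of these values. Let $U'$ be the set of remaining far pieces. Then $a_\beta\ge-\tau$ on $U'$, and

$$\sum_U|a_\beta|\le ha^*\le h8^h\tau\le J\tau .$$

It follows that $m_-\le19J\tau$. By Eq. (2),

$$m_+\le304J\tau,\qquad\Delta\le608J\tau . \tag{3}$$

*The remaining far pieces contribute little.* Write $a_I=|I|^2\zeta(I)$ for the sum of the three values on $I$. Summing a geometric series inside each maximal far interval gives

$$\sum_{U'}a_\beta\le\tfrac43m_++J\tau\le407J\tau .$$

If $I$ is a half of a far interval $I'$, then $a_I\le a_{I'}/4+3a^*$. By induction, $a_I\le m_++4a^*$ for all far intervals. Hence every far piece has $a_\beta\le m_++6a^*\le310J\tau$.

The variables $1+a_\beta(\omega_\beta-q)/\tau$, $\beta\in U'$, are therefore nonnegative, and they have mean one. Theorem 3 with $\delta=1/4$ shows that, with probability at least $1/13$,

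$$\sum_{U'}a_\beta\omega_\beta<407Jq\tau+\tau/4<\tau/2 .$$

Independently, $\omega_\beta=0$ for all near pieces with probability at least $1-9(J+1)q\ge1/2$. Independently again, $\omega_\beta=1$ for some $\beta\in U$ with probability at least $hq/2$. When all three events occur, Eq. (3) gives $\zeta(W)<-3\tau/8<-q\Delta$. □

The margin in Lemma 2 is only $q\Delta$. We compensate by first folding the interval $O(\log J)$ times. The folding idea is that of Ben-Tal and Nemirovski (2001).

**Lemma 3.** *For all $y^0,y^1\in[-1,1]^N$ and $x\in[0,1]^N$,*

$$\Pr\Big(\max_{t\in[0,1]}\xi\big(y^0+\tfrac12(x-t)^2(y^1-y^0)\big)>1+\eta\Big)\le CL(\eta)p .$$

*Proof.* Let $J$ be the least integer permitted above with $2^{-J}\le\eta$. Put $\theta=1-\xi(y^0)$ and $\zeta(w)=-\xi(w(y^1-y^0))$. For each fixed $w\in[0,1]^N$, the family $y^0+w(y^1-y^0)$ lies in $[-1,1]^N$, so

$$\Pr\big(\theta+\zeta(w)<0\big)\le p. \tag{4}$$

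We must show that $\theta+\frac12\zeta((x-t)^2)\ge-\eta$ for all $t$, outside an event of the stated probability.

The map $T(x)=|2x-1|$ satisfies

$$(x-t)^2=(2x-1)_+(2t-1)_-+(2x-1)_-(2t-1)_++\tfrac14(Tx-Tt)^2 .$$

Iterate this identity $r=\lceil\log_4(2/q)\rceil$ times and write $x'=T^rx$. We obtain

$$(x-t)^2=\sum_{j=1}^{2r}\alpha_j(t)\,w^j+4^{-r}(x'-T^rt)^2 ,$$

where the $w^j\in[0,1]^N$ do not depend on $t$, $\alpha_j\ge0$, and $\sum_j\alpha_j\le4/3$. Consider three conditions on $\xi$:

- (a) $\theta\ge0$, and $\theta+\zeta(w^j)\ge0$ for all $j$;
- (b) $|\zeta(B_\beta(x'))|\le2^{J/2}$ for all $\beta$;
- (c) $\Pr_W\big(\theta+\zeta(W(x'))<0\big)<hq/52$.

By Eq. (4), condition (a) fails with probability at most $(2r+1)p$. The vectors $(y^1_i-y^0_i)(B_\beta(x_i'))_\beta$ have Euclidean norm at most $2\sqrt{J+1}$, so by Lemma 1 condition (b) fails with probability at most $4p$. By Eq. (4) and Markov's inequality, condition (c) fails with probability at most $52p/(hq)$. The total is at most $CpJ/\log J\le CL(\eta)p$.

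Under (b) and (c), Lemma 2 gives $\zeta((x'-t')^2)\ge-2^{-J}-\theta_+/q$ for all $t'\in[0,1]$. Together with (a) and $4^{-r}\le q/2$, this yields

$$\theta+\tfrac12\zeta((x-t)^2)\ge\theta-\tfrac23\theta-\tfrac14\theta-2^{-J}\ge-\eta .\qquad\square$$

### 3.2 Linear Functions on a Sphere

The next lemma contains Theorem 1 in fixed dimension. Its additional nonnegative term will absorb the error of dimension reduction in Section 4.

**Lemma 4.** *For every $D$ there are $c_D,C_D>0$ with the following property. Let $x_1,\dots,x_N$ be unit vectors in $\mathbb R^D$, let $\Phi_1,\dots,\Phi_N$ lie in the unit ball of any Hilbert space, and put $\rho_v=\langle v,x\rangle$. Then*

$$\Pr\Big(\max_{|v|=1}\Big[\xi(\rho_v)+c_D\big\|\xi\big((1-\rho_v^2)\Phi\big)\big\|\Big]>1+\eta\Big)\le C_DL(\eta)p .$$

*Proof.* Put $\gamma=1/(4\sqrt D)$ and $\delta=1/(2\sqrt D)$. Fix $y\in[-1,1]^N$ and let $F_v=\rho_v+\gamma(1-\rho_v^2)y$. We first show that

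$$\Pr\Big(\max_{|v|=1}\xi(F_v)>1+\eta\Big)\le C_DL(\eta)p. \tag{5}$$

Fix a unit vector $v_0$. Call an index $i$ *inner* if $|s_ix_i-v_0|\le\delta$ for a sign $s_i$, and *outer* otherwise.

On outer indices, $|\rho_{v_0}|\le1-\delta^2/2$, and so $|F_{v_0}|\le1-\delta^2/4$. The family $F_v$ is the value at $(v,vv^\top)$ of the affine map

$$(a,A)\mapsto\langle a,x\rangle+\gamma(1-x^\top Ax)y ,$$

each entry of which is $2$-Lipschitz. Take a regular simplex of circumradius $\delta^2/8$ centered at $(v_0,v_0v_0^\top)$. It contains $(v,vv^\top)$ whenever $|v-v_0|\le\delta'$, where $\delta'\in(0,\delta]$ depends only on $D$. For such $v$, the outer part of $F_v$ is a convex combination of $D^2+D+1$ fixed families with entries in $[-1,1]$.

On inner indices, put $w=|sx-v|^2/2=1-s\rho_v$. Then

$$F_v=s+w\big(\gamma y(1+\langle v,sx\rangle)-s\big).$$

The vector $v$ is a convex combination of the vectors $\pm\sqrt D\,e_j$. Hence $\gamma y(1+\langle v,sx\rangle)$ is a convex combination of $2D$ fixed families with entries in $[-1,1]$. Moreover,

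$$w=\frac1D\sum_{j=1}^D\tfrac12(\tilde x^j-t_j)^2,\qquad \tilde x^j=\frac{\langle sx-v_0,e_j\rangle+\delta}{2\delta},\qquad t_j=\frac{\langle v-v_0,e_j\rangle+\delta}{2\delta},$$

and $\tilde x^j$ and $t_j$ take values in $[0,1]$.

Take the product of these convex combinations, with $y^0=y^1$ and $\tilde x^j=0$ on outer indices. It expresses $F_v$ as a convex combination of families of the form in Lemma 3. The triples $(y^0,y^1,\tilde x^j)$ come from a list of length $2D^2(D^2+D+1)$ that does not depend on $v$. A union bound over this list and over a $\delta'$-net of vectors $v_0$ proves Eq. (5).

Now let $c_D=\gamma/11$, and take $y=Y$ from Lemma 1, independent of $\xi$. Suppose that $\xi$ satisfies the event in the statement with some $v$. By the symmetry of $Y$, we then have $\xi(F_v)>1+\eta$ with probability at least $1/8$ over $Y$. Fubini's theorem and Eq. (5) finish the proof. □

## 4 A DIMENSION-FREE KERNEL EMBEDDING INEQUALITY

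Let $z_1,\dots,z_N$ be unit vectors in $\mathbb R^N$. Fix $D=13$, let $G$ be a $D\times N$ standard Gaussian matrix, and put $f(x)=x/|x|$. We will apply Lemma 4 to the vectors $f(Gz_i)$. This is the rounding used by Briët et al. (2010) for semidefinite programs with a rank constraint. Its error does not tend to zero with $\eta$, so we compare that error with the additional term in Lemma 4.

Define $\Phi_i=\bigoplus_{j\ge0}(1+j)^{-1}z_i^{\otimes j}$, which has norm $\pi/\sqrt6$. All tensor norms are Hilbert–Schmidt norms. Since $1+j+m\le(1+j)(1+m)$, every $\zeta\in\mathbb R^N$ and every family $A$ of vectors satisfy

$$\|\zeta(A\otimes z^{\otimes m})\|\le\|\zeta(A\otimes z^{\otimes m}\otimes\Phi)\|\le(m+1)\|\zeta(A\otimes\Phi)\|. \tag{6}$$

We use standard facts on Gaussian chaos, for which we refer to Nualart (2006, Chapter 1). In particular, a function $g$ on $\mathbb R^D$ with Hermite components $g_m$ satisfies

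$$\sum_{m\ge0}(m+1)^6\|g_m\|_2^2\le C\|g\|_*^2,\qquad\|g\|_*^2=\sum_{j=0}^6\|\nabla^jg\|_2^2 . \tag{7}$$

Here the derivatives are weak and the norms refer to the standard Gaussian measure.

For the next two lemmas, fix $\zeta\in\mathbb R^N$ with $R=\|\zeta(z)\|>0$. Define

$$u=\zeta(z)/R,\qquad a=\langle u,z\rangle,\qquad z^\perp=z-au,\qquad b=\|z^\perp\|^2=1-a^2,$$

$$V^2=\|\zeta(b\Phi)\|^2+\|\zeta(z^\perp\otimes z^\perp\otimes\Phi)\|^2 .$$

Note that $\zeta(a)=R$ and $\zeta(z^\perp)=0$.

**Lemma 5.** *The rounding error $X=\zeta(f(Gz))-Rf(Gu)$ satisfies $\mathbb E\langle Gu,X\rangle=0$ and $\mathbb E|X|^2\le CV^2$.*

*Proof.* Since $\mathbb E[Gu\mid Gz_i]=a_iGz_i$, we have $\mathbb E\langle Gu,f(Gz_i)\rangle=a_i\mathbb E|Gu|$. This proves the first claim.

For unit vectors $z,z'$, Mehler's formula gives $\mathbb E\langle f(Gz),f(Gz')\rangle=\sum_m\|f_m\|_2^2\langle z,z'\rangle^m$, and only odd $m$ occur. Hence

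$$\mathbb E|X|^2=\sum_{m\text{ odd}}\|f_m\|_2^2\,\big\|\zeta(z^{\otimes m})-Ru^{\otimes m}\big\|^2 .$$

Expand the factors of $z^{\otimes m}$ from the left as $au+z^\perp$, stopping once $z^\perp$ has been chosen twice. We bound the three kinds of terms with Eq. (6).

- The term without $z^\perp$ is $a^mu^{\otimes m}$. From $a^m=a-b(a+a^3+\dots+a^{m-2})$ we get $|\zeta(a^m)-R|\le m^2V$.
- There are $m$ terms with one $z^\perp$. Each is an isometric image of $a^{m-1}z^\perp=z^\perp-b(1+a^2+\dots+a^{m-3})z^\perp$. As $a^jz^\perp$ is the image of $z^{\otimes(j+1)}$ under a linear contraction, each contributes at most $m^2V/2$.
- There are $\binom m2$ remaining terms. Each is the image of $z^\perp\otimes z^\perp\otimes z^{\otimes(m-2)}$ under a linear contraction, and contributes at most $mV$.

Thus $\|\zeta(z^{\otimes m})-Ru^{\otimes m}\|\le2m^3V$. Finally, $|\nabla^jf(x)|\le C|x|^{-j}$ is square integrable in dimension $13$ for $j\le6$, so Eq. (7) applies to $f$. □

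**Lemma 6.** *Let $P$ be the orthogonal projection of $\mathbb R^D$ onto $(Gu)^\perp$, and put*

$$Z_\lambda=\big\|\zeta\big(|PGz^\perp|^2e^{-\lambda|Gz|^2}\Phi\big)\big\|.$$

*There is an absolute constant $\lambda>0$ such that $\Pr(Z_\lambda\ge V/4)\ge1/200$.*

*Proof.* We may assume $V>0$. The family $Gz^\perp$ is independent of $Gu$. Given $Gu$, the variable $Z_0$ is therefore the norm of a Gaussian polynomial of degree two, with

$$\mathbb E[Z_0^2\mid Gu]=(D-1)^2\|\zeta(b\Phi)\|^2+2(D-1)\|\zeta(z^\perp\otimes z^\perp\otimes\Phi)\|^2\ge V^2 .$$

Hypercontractivity gives $\|Z_0\|_4\le3\|Z_0\|_2$. By the Paley–Zygmund inequality,

$$\Pr(Z_0\ge V/2)\ge1/144. \tag{8}$$

Let $g(x)=1-e^{-\lambda|x|^2}$ and $Q_{\alpha\beta}=(Gz^\perp)_\alpha(Gz^\perp)_\beta$. The entries of $P$ are bounded by one, so

$$|Z_0-Z_\lambda|\le\sum_{\alpha,\beta\le D}\big\|\zeta\big(Q_{\alpha\beta}\,g(Gz)\Phi\big)\big\| .$$

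Write $I_j$ for the multiple Wiener integrals of $G$, so that $\mathbb E\|I_j(T)\|^2\le j!\|T\|^2$. We have $g_m(Gz)=I_m(H_m\otimes z^{\otimes m})$ for a symmetric tensor $H_m$ over $\mathbb R^D$ with $m!\|H_m\|^2=\|g_m\|_2^2$. Let $E$ be the symmetrization of $e_\alpha\otimes e_\beta$. Since $\langle z^\perp,z\rangle=b$, the product formula for multiple integrals reads

$$Q_{\alpha\beta}\,g_m(Gz)=\delta_{\alpha\beta}\,I_m(H_m\otimes bz^{\otimes m})+\sum_{r=0}^{\min(2,m)}r!\binom2r\binom mr I_{m+2-2r}\big((E\otimes_rH_m)\otimes T_r\big).$$

Here $\otimes_r$ contracts $r$ indices, and $T_r=b^r(z^\perp)^{\otimes(2-r)}\otimes z^{\otimes(m-r)}$.

The tensor $T_1$ is the image of $bz^{\otimes m}$ under a linear contraction. The tensor $T_2=bz^{\otimes(m-2)}-ba^2z^{\otimes(m-2)}$ is the difference of $bz^{\otimes(m-2)}$ and such an image. By Eq. (6), $\|\zeta(bz^{\otimes m}\otimes\Phi)\|$ and all $\|\zeta(T_r\otimes\Phi)\|$ are therefore at most $2(m+1)V$. Also $\|E\otimes_rH_m\|\le\|H_m\|$, and

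$$r!\binom2r\binom mr\sqrt{(m+2-2r)!}\le2(m+1)\sqrt{m!}.$$

Summing over $m$, and using the Cauchy–Schwarz inequality and Eq. (7), we obtain

$$\|Z_0-Z_\lambda\|_2\le CV\sum_m(m+1)^2\|g_m\|_2\le CV\|g\|_* .$$

By dominated convergence, $\|g\|_*\to0$ as $\lambda\to0$. For a small absolute $\lambda$, Chebyshev's inequality gives $\Pr(|Z_0-Z_\lambda|>V/4)\le\frac1{144}-\frac1{200}$. Together with Eq. (8), this proves the lemma. □

*Proof of Theorem 1.* Take $G$ independent of $\xi$, and $\lambda$ from Lemma 6. For each value of $G$, apply Lemma 4 to

$$x_i=f(Gz_i),\qquad\Phi_i^G=\lambda|Gz_i|^2e^{-\lambda|Gz_i|^2}\Phi_i .$$

This is permitted because $\|\Phi_i^G\|\le\pi/(e\sqrt6)<1$. Call $(\xi,G)$ *bad* if the event of Lemma 4 occurs, and *good* otherwise. For $\kappa\in(0,10^{-3}]$, Markov's inequality shows that

$$\Pr\nolimits_G(\text{bad})\le\kappa \tag{9}$$

for all $\xi$ outside an event of probability at most $C_DL(\eta)p/\kappa$. It remains to choose an absolute $\kappa$ for which Eq. (9) implies $\|\xi(z)\|\le1+\eta$.

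Fix a value $\zeta$ of $\xi$ that satisfies Eq. (9), and suppose $R>1+\eta$. For $v=f(Gu)$ we have

$$\zeta(\rho_v)=R+\langle v,X\rangle,\qquad(1-\rho_v^2)|Gz|^2=|PGz^\perp|^2 .$$

Every good $G$ therefore satisfies

$$\langle Gu,X\rangle\le-|Gu|\,\big(R-1-\eta+c_D\lambda Z_\lambda\big)\le0 .$$

In dimension $13$ we have $\Pr(|Gu|<1)<10^{-3}$. By Lemma 6, the probability that $G$ is good, $|Gu|\ge1$ and $Z_\lambda\ge V/4$ is at least $0.003$. On the bad event we use Hölder's inequality and Lemma 5. This gives

$$0=\mathbb E\langle Gu,X\rangle\le-0.003\,\big(R-1-\eta+c_D\lambda V/4\big)+C\kappa^{1/4}V .$$

Choose $\kappa$ so that $C\kappa^{1/4}\le0.003\,c_D\lambda/4$. The right side is then negative, a contradiction. The statement for kernel embeddings follows from Eq. (1). □

**Remark 1.** *Schneider's inequality holds in all 2-smooth Banach spaces, but Theorem 1 does not extend to them. Let $H$ be an $N\times N$ Hadamard matrix and let $\xi$ be a uniformly random row divided by $\sqrt N$. Then $\mathbb E\,\xi(y)^2\le1$, so $p(\epsilon)\le\epsilon^{-2}$. For $2<s<\infty$, let $z_i$ be the $i$-th column divided by $N^{1/s}$. These are unit vectors of the 2-smooth space $\ell_s$, yet $\|\xi(z)\|_s=N^{1/2-1/s}$ with probability one.*

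## 5 A WORST-CASE DESIGN

We first construct a random signed measure with the behavior claimed in Theorem 2, and then realize it by sampling without replacement. Let $J\ge8$ be an integer and put

$$A=72J,\qquad K=AJ^2,\qquad B=KJ .$$

Let $\mathcal G$ be the set of the $Q=B^J$ multiples of $B^{-J}$ in $[0,1)$. For $0\le l\le J$, the *cells* of level $l$ are the sets $\mathcal G\cap[iB^{-l},(i+1)B^{-l})$. Let $U_l(x)$ be the uniform distribution on the level $l$ cell containing $x$.

Draw $u\in\mathcal G$ and $j\in\{0,\dots,J-1\}$ independently and uniformly, and then draw $u'$ from $U_j(u)$. The point $u'$ is also uniform and independent of $j$. Define

$$\nu=\frac1T\Big(\sum_{l=0}^JB^{2l}U_l(u)-AB^{2j}\delta_{u'}\Big),$$

where $T\in(0,2B^{2J}]$ is chosen so that $\nu$ has total mass one. We use the feature map $\phi(x)=(\cos x,\sin x)$.

**Lemma 7.** *We have $\Pr(\|\nu(\phi)\|\ge1+4B^{-2J})\ge1/2$. On the other hand, $\Pr(|\nu(y)|>1)\le6/J$ for every $y\colon\mathcal G\to[-1,1]$.*

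*Proof.* With probability at least $1/2$ we have $|u-u'|\ge B^{-j}/4$. Since $s^2/3\le1-\cos s\le s^2/2$ for $|s|\le1$, on this event

$$\|\nu(\phi)\|\ge1-\nu\big(1-\cos(\cdot-u)\big)\ge1+\frac{A/48-J/2}{T}\ge1+4B^{-2J}.$$

For the second claim it suffices, by symmetry, to show that $\Pr(\nu(w)<0)\le3/J$ for $w=1-y\ge0$. Let $M_l(x)$ be the mean of $w$ under $U_l(x)$, and put

$$S_l(x)=\max_{i\le l}B^{2i}M_i(x).$$

Call a step $l\in\{1,\dots,J\}$ *steep* for $x$ if $S_l(x)>KS_{l-1}(x)$. Call $x$ *regular* if $M_l(x)\le J^2M_i(x)$ for all $i\le l$. For uniform $x$, the sequence $M_l(x)$ is a nonnegative martingale. The maximal inequality, applied from each $i<J$, shows that $u'$ is irregular with probability at most $1/J$.

Suppose that $u'$ is regular and $\nu(w)<0$. The quantities $M_i$ and $S_i$ agree at $u$ and $u'$ for $i\le j$. For every $l\le J$,

$$S_j\le S_J(u)<AB^{2j}w(u')\le KB^{2j}M_l(u'). \tag{10}$$

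Taking $l=j$ gives $S_J(u)<KS_j$. So *no step after $j$ is steep for $u$.*

Now let $j\le l<J$. Regularity gives $S_l(u')\le J^2B^{2(l-j)}S_j$. By Eq. (10) at level $l+1$ and $B^2=K^2J^2$,

$$S_{l+1}(u')>B^{2(l+1-j)}S_j/K\ge KS_l(u').$$

So *every step after $j$ is steep for $u'$.*

Let $\ell(x)$ be the last steep step for $x$ and $\ell'(x)$ the last step that is not steep, each equal to $0$ if there is none. If $j\ge1$, step $j$ is steep for both $u$ and $u'$ or for neither. In the first case $j=\ell(u)$. In the second case, and also if $j=0$, we have $j=\ell'(u')$.

Each of these two events has probability at most $1/J$, because $j$ is independent of $u$ and is also independent of $u'$. Adding the probability that $u'$ is irregular gives $3/J$. □

*Proof of Theorem 2.* Let $J$ be the largest integer with $(72J^4)^{2J}\le1/\eta$. For small $\eta$ we have $J\ge8$ and $J\ge L(\eta)/C$. Also $1+4B^{-2J}>(1+\eta)^2$.

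The measure $\nu$ takes finitely many values, all with rational weights $\nu_x$. Choose a rational $r>0$ with $r|\nu_x|\le1/2$ in all cases. Choose a large integer $M$ for which all the numbers $M(1/2\pm r\nu_x)$ are integers. The dataset consists of $M$ copies of $x$ and $M$ copies of $x+\pi$ for each $x\in\mathcal G$. The copies can be made distinct by adding multiples of $2\pi$.

Draw $\nu$ and an independent uniform sign $\sigma$. For each $x$, select $M(1/2+\sigma r\nu_x)$ copies of $x$ and $M(1/2-\sigma r\nu_x)$ copies of $x+\pi$. Each selection is uniform without replacement, and the selections are conditionally independent. Then $n=QM=N/2$, and every point is included with probability $1/2$.

Since $\phi(x+\pi)=-\phi(x)$,

$$\|\mu[\mathbb P_n]-\mu[\mathbb P_N]\|=\frac{2r}Q\|\nu(\phi)\|.$$

Put $\epsilon=2r(1+\eta)/Q$. By Lemma 7, the kernel error exceeds $(1+\eta)\epsilon$ with probability at least $1/2$.

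Now let $y\in[-1,1]^N$. Let $\bar y(x)\in[-1,1]$ be half the difference between the means of $y$ over the copies of $x$ and of $x+\pi$. Given $(\nu,\sigma)$, the error $\xi(y)$ has mean $2r\sigma\nu(\bar y)/Q$ and variance at most $1/n$. Lemma 7 and Chebyshev's inequality give

$$p(\epsilon)\le\frac6J+\frac{Q^2}{4r^2\eta^2n}\le\frac7J$$

once $M$ is large enough. □

## 6 CONCLUSION

Every sampling design that is accurate for bounded real populations is accurate for bounded kernel embeddings. Enlarging the tolerance by the factor $1+\eta$ costs a factor of exact worst-case order $\log(1/\eta)/\log\log(1/\eta)$ in the failure probability. Any scalar guarantee for a survey design, a Markov chain or an averaging sampler therefore gives a dimension-free kernel guarantee without further analysis of the scheme.

The absolute constant from our proof of Theorem 1 is very large, and we have not determined its best value. When a scalar moment generating function is known, the moment argument of Section 2 gives better numerical bounds.
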